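\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{\LARGE\bf The Logarithmic Price of Ill-Conditioning in\\
Distributed Stochastic Second-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether sampled second-order information can make distributed stochastic optimization insensitive to the condition number $\kappa$. We prove that it cannot when accuracy is measured by the gradient norm. Suppose the agents draw $n$ convex sample losses in total, with gradient variance at most $\sigma^2$. Even if they pool these losses and evaluate their derivatives everywhere, every method has worst-case squared gradient norm $\Omega(\sigma^2\min\{1,(1+\ln\kappa/\ln n)/n\})$. The bound holds even when all sample Hessians agree up to a factor of three. For losses with comparable Hessians, we give a multistage method, guided by one sampled Hessian, that attains this order unless $\kappa$ is exponentially large. For general convex losses, we reduce the logarithmic overhead in the sample complexity bound of Foster et al.\ from cubic to quadratic. The lower bound also settles a question that their results left open: the number of samples needed to make the gradient of a convex function small cannot be bounded independently of its smoothness constant.
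\end{abstract}

\section{Introduction}
Distributed stochastic algorithms let a network of agents minimize a common objective while each agent processes only a random part of its data. First-order methods of this kind include distributed stochastic gradient descent \cite{pu22}, stochastic gradient tracking \cite{pu21}, and recent accelerated schemes \cite{kluger,sun}. Their guarantees depend polynomially on the smoothness constant or on the condition number $\kappa$.

Curvature information is the usual remedy for ill-conditioning. Building on the second-order proximal algorithm SoPro \cite{wu}, Qiu et al.\ \cite{qiu} proposed St-SoPro, in which each agent samples both its gradient and its Hessian. St-SoPro outperforms first-order methods in their experiments, but its guarantee is still polynomial in $\kappa$. This raises the question of how much sampled curvature can achieve. Can it remove the condition number altogether, at least when every sampled Hessian is an excellent preconditioner?

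We study this question for the gradient norm, an accuracy measure that the agents can estimate and that has the same units as the gradient noise $\sigma$. If the number $n$ of samples is large compared with $\kappa$, a squared gradient norm of order $\sigma^2/n$ is attainable \cite{rootsgd}. Stochastic proximal methods have smoothness-free guarantees on the distance to the optimum \cite{sppm}, but converting these into gradient bounds brings the smoothness constant back.

The closest work is that of Foster et al.\ \cite{foster}. They consider $M$-smooth convex objectives with a minimizer within distance $D$, and methods that see each convex sample loss in full. Using recursive regularization \cite{allenzhu}, they show that $O(\frac{\sigma^2}{\epsilon^2}\ln^3\frac{MD}{\epsilon})$ samples suffice for gradient norm $\epsilon$. Their lower bound in this model is $\Omega(\sigma^2/\epsilon^2)$, and in dimension one they remove the dependence on $M$ entirely. They also prove a lower bound with a logarithmic factor, but only for first-order oracles. Whether $M$ matters for methods that see whole sample losses was left open.

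We show that it does. Our main result is that every method has worst-case squared gradient norm at least of order
\begin{equation}\label{eq:rate}
\frac{\sigma^2}{n}\Big(1+\frac{\ln\kappa}{\ln n}\Big),
\end{equation}
as long as this quantity is at most $\sigma^2$. No restriction is placed on computation, communication, or the order of the derivatives used, and all Hessians of the hard losses agree up to a factor of three. Conversely, we give a multistage method that attains \eqref{eq:rate} when the sample Hessians are comparable and $\kappa$ is not exponentially large. Thus \eqref{eq:rate} is the minimax rate in the setting most favorable to Newton-type methods. Without comparability, we prove an upper bound of $O(\frac{\sigma^2}{\epsilon^2}\ln^2\frac{MD}{\epsilon})$ samples, which leaves a logarithmic gap.

The lower bound uses a known principle: an accurate estimate of a high-dimensional mean exposes the samples behind it \cite{dwork,attias}. Adaptive adversaries exploit this to eliminate samples round by round \cite{hardt,steinke}. Losses that misbehave at sample-dependent points have also been used against particular algorithms \cite{feldman16,amir}. Our difficulty is that the instance is fixed in advance and the method is arbitrary. The elimination rule must be written into the sample losses, where the method can read it, and it must still reveal nothing. We construct such a rule and embed it in smooth convex functions.

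Section~II states the problem and the sampling model. Section~III describes the multistage method, and Section~IV gives its guarantees. Section~V presents the lower bound and the minimax rate, and Section~VI concludes. The theorems are proved in the Appendix.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite, and scalar functions of $A$ act on its eigenvalues. Also, $[m]=\{1,\ldots,m\}$ and $t_+=\max\{t,0\}$. The symbols $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Problem Formulation}
Agents $1,\ldots,N$ communicate over a connected undirected graph. Agent $i$ holds sample losses $l_{i,1},\ldots,l_{i,\mathcal{C}_i}:\R^d\to\R$, and the common goal is
\begin{equation}\label{eq:problem}
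\min_{x\in\R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i=\frac1{\mathcal{C}_i}\sum_{j=1}^{\mathcal{C}_i}l_{i,j}.
\end{equation}
The first two assumptions correspond to those of \cite{qiu}.

\begin{assumption}\label{as:1}
a) $F$ has a minimizer $x^\star$, and there is $\mu>0$ with $\langle\nabla F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$.
b) Every $l_{i,j}$ is convex, twice continuously differentiable and $M$-smooth.
\end{assumption}

\begin{assumption}\label{as:2}
For all $i$ and $x$,
\[
\frac1{\mathcal{C}_i}\sum_{j=1}^{\mathcal{C}_i}\|\nabla l_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2.
\]
\end{assumption}

We let $\kappa=M/\mu$. The next assumption is used only where stated. It says that any one sampled Hessian preconditions the entire problem, and it places no limit on $\kappa$.

\begin{assumption}\label{as:3}
There is $\gamma\ge1$ such that $\nabla^2l_{i,j}(x)\preceq\gamma\nabla^2l_{i',j'}(x')$ for all $i,j,i',j'$ and all $x,x'$.
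\end{assumption}

Each agent draws $T$ of its losses independently and uniformly, so that $n=NT$ losses are drawn in total. An \emph{$n$-sample method} is any measurable, possibly randomized, map from the drawn indices and the drawn \emph{functions} to a point $\hat x\in\R^d$. It may know $\mu,M,\sigma$ and $\gamma$. The \emph{minimax risk} $\mathcal{R}$ is the supremum over $d$ of $\inf\sup\E\|\nabla F(\hat x)\|^2$, where the infimum is over $n$-sample methods and the inner supremum is over problems satisfying Assumptions~\ref{as:1}--\ref{as:3}.

Our lower bound only uses that at most $n$ losses are accessed and that their indices are chosen independently of the instance. It therefore also covers batches drawn without replacement, and hence St-SoPro with any parameters.

\section{Multistage Stochastic Proximal Method}
The method runs in $K$ stages. In stage $k$, each agent draws $b$ fresh losses. Let $B=Nb$, and let $\hat F^k$ be the average of the $B$ losses drawn in that stage. The agents minimize $\hat F^k$ subject to a restraint on moving away from $x^{k-1}$, and the restraint tightens with $k$. We use two rules.

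\emph{Spectral rule.} One extra loss is drawn at the start, and its Hessian $H$ at $x^0$ is sent to all agents. Given a ratio $R>1$, let $\alpha_k=R^{k-1}\lambda_{\min}(H)$. Let $P_k$ be the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalues at least $\alpha_k$. Then
\begin{equation}\label{eq:spectral}
x^k=\argmin\big\{\hat F^k(x):\ x-x^{k-1}\in\operatorname{range}(P_k)\big\}.
\end{equation}
Directions are thus frozen in order of increasing curvature. Under Assumptions~\ref{as:1} and~\ref{as:3}, $x^k$ is the limit of the sampled Newton iteration $x\leftarrow x-\gamma^{-1}P_kH^{-1}\nabla\hat F^k(x)$ started at $x^{k-1}$.

\emph{Isotropic rule.} Given $\alpha_1>0$, let $\alpha_k=2^{k-1}\alpha_1$ and
\begin{equation}\label{eq:iso}
x^k=\argmin_x\Big\{\hat F^k(x)+\frac{\alpha_k}2\|x-x^{k-1}\|^2\Big\}.
\end{equation}
This is a minibatch proximal step \cite{wang} with the doubling schedule of \cite{allenzhu,foster}. For this rule, our contribution is the sharper analysis.

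\begin{algorithm}[ht]
\caption{Multistage stochastic proximal method}\label{alg}
\begin{algorithmic}[1]
\STATE All agents start from a common $x^0$. Under the spectral rule, they share one sampled Hessian $H$.
\FOR{$k=1,\ldots,K$}
\STATE Each agent draws $b$ fresh local losses.
\STATE The agents jointly solve \eqref{eq:spectral} or \eqref{eq:iso} to obtain $x^k$.
\ENDFOR
\STATE Output $x^K$.
\end{algorithmic}
\end{algorithm}

Each stage of Algorithm~\ref{alg} is a deterministic consensus problem with smooth, strongly convex local objectives. The agents can solve it to any accuracy by communicating with their neighbors, for example with SoPro \cite{wu}. In the variable $H^{1/2}x$, problem \eqref{eq:spectral} has condition number at most $\gamma^2$. We analyze exact stage solutions. Since $x^k$ is a Lipschitz function of $x^{k-1}$, uniformly over the draws, sufficiently accurate solutions change the bounds arbitrarily little and require no further samples.

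\section{Convergence Analysis}
Under the spectral rule, the final error is of the same order as the noise of a single batch, however many stages are run.

\begin{theorem}\label{th:spectral}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold. Let $B\ge324\gamma^4$, $R=B/(81\gamma^4)$ and $R^K>\gamma\kappa$. Then, for every $x^0$, the spectral rule gives
\[
\E\|\nabla F(x^K)\|^2\le\frac{625\,\gamma^4\sigma^2}{B}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

Two facts lie behind this bound. First, one batch can serve a band of curvatures whose endpoints differ by a factor proportional to $B$. This produces the denominator $\ln n$ in \eqref{eq:rate}. Second, the noise in a band changes little after the band is frozen. All bands therefore share the single variance budget $\sigma^2$ of the final point.

For general convex losses we do not have these two facts, but the stage errors still add only in squares.

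\begin{theorem}\label{th:iso}
Suppose Assumptions~\ref{as:1}b) and~\ref{as:2} hold and $F$ has a minimizer $x^\star$. If $\alpha_K\ge M$, then the isotropic rule gives
\[
\E\|\nabla F(x^K)\|^2\le2\alpha_1^2\|x^0-x^\star\|^2+\frac{8K\sigma^2}{B}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iso}.
\end{proof}

\section{Lower Bound and Minimax Rate}
Algorithm~\ref{alg} discards each batch after one stage, which may look wasteful. Our main theorem shows that the resulting cost cannot be avoided.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $\mu,\sigma>0$ and $\kappa\ge3$. There is a dimension $d$ with the following property. For every $n$-sample method, there is a problem satisfying Assumptions~\ref{as:1}--\ref{as:3} with $\gamma=3$ and $\|x^\star\|\le\sigma/(2\mu)$ on which, with probability at least $1/2$,
\[
\|\nabla F(\hat x)\|^2\ge c\,\sigma^2\min\Big\{1,\ \frac1n\Big(1+\frac{\ln\kappa}{\ln n}\Big)\Big\}.
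\]
In this problem, all agents hold the same losses.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard problem consists of $K$ levels of mean estimation, with curvature growing by a factor $n^{O(1)}$ from one level to the next. The estimate chosen at one level selects the mean to be estimated at the next. An estimate with relative error $\delta$ is correlated with $\Omega(\delta^{-2})$ of the drawn samples, and those samples carry only decoy information about the deeper levels that it selects. Samples are routed by a score that the method can already compute, so the routing tells it nothing new. The $n$ samples must therefore be divided among the $K$ levels.

Theorems~\ref{th:spectral} and~\ref{th:lower} together determine the minimax risk.

\begin{corollary}\label{cor:minimax}
For each $\gamma\ge3$ there is $n_0(\gamma)$ such that, if $n\ge n_0(\gamma)$, $\kappa\ge3$ and $\ln\kappa\le\min\{T,\sqrt n\}$, then
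\[
\frac{c\,\sigma^2}{n}\Big(1+\frac{\ln\kappa}{\ln n}\Big)\le\mathcal{R}\le\frac{C\gamma^4\sigma^2}{n}\Big(1+\frac{\ln\kappa}{\ln n}\Big).
\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{th:lower}. For the upper bound, take $K=1+\lfloor4\ln(\gamma\kappa)/\ln n\rfloor$ and $b=\lfloor(T-1)/K\rfloor$, which leaves one draw for $H$. We have $T\ge2$, and for large $n_0$,
\[
K\le1+\lfloor\tfrac14\ln\kappa\rfloor\le\min\{T-1,\sqrt n/2\}.
\]
Hence $B\ge n/(4K)\ge\sqrt n/2$. For large $n_0$ this gives $R\ge n^{1/4}\ge4$ and $R^K>\gamma\kappa$. Theorem~\ref{th:spectral} now bounds the risk by $2500\gamma^4\sigma^2K/n$, and $K\le5(1+\ln\kappa/\ln n)$.
\end{proof}

We next return to the setting of \cite{foster}. Let $N=1$. Let $n^\star$ be the least number of samples that guarantees $\E\|\nabla F(\hat x)\|\le\epsilon$, in every dimension, for all problems that satisfy Assumptions~\ref{as:1}b) and~\ref{as:2} and have a minimizer of norm at most $D$.

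\begin{corollary}\label{cor:convex}
Let $\epsilon\le c_1\sigma$, $MD\ge2\sigma$ and $\Lambda=\ln(MD/\epsilon)$. Then
\[
c\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{\Lambda}{\ln(\sigma\Lambda/\epsilon)}\le n^\star\le C\,\frac{\sigma^2}{\epsilon^2}\,\Lambda^2.
\]
In particular, $n^\star\to\infty$ as $M\to\infty$ with $\sigma,D,\epsilon$ fixed.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{th:iso} with $x^0=0$, $\alpha_1=\epsilon/(2D)$, $K=1+\lceil\log_2(2MD/\epsilon)\rceil$ and $B=\lceil16K\sigma^2/\epsilon^2\rceil$.

For the lower bound, apply Theorem~\ref{th:lower} with $\mu=\sigma/(2D)$, so that $\kappa=2MD/\sigma\ge4$. If $c_1$ is small, any sufficient sample size satisfies $n\ge c_2(\sigma/\epsilon)^2\ln(n\kappa)/\ln n$ for some $c_2\le1$. In particular $n\ge\sigma/\epsilon$, so $n\kappa\ge MD/\epsilon$. Thus $n\ln n\ge X:=c_2(\sigma/\epsilon)^2\Lambda$. Since $e\le X\le(\sigma\Lambda/\epsilon)^2$, the claim follows from $n\ge X/\ln X$.
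\end{proof}

\section{Conclusion}
Sampled second-order information cannot free stochastic optimization from the condition number when the goal is a small gradient. With comparable sample Hessians, the price in samples is a factor of order $1+\ln\kappa/\ln n$ throughout the range of Corollary~\ref{cor:minimax}, and one sampled Hessian suffices to attain it. For general convex losses, a logarithmic dependence on smoothness is necessary, but we have not closed the gap in Corollary~\ref{cor:convex}. Our hard instances have very large dimension, and the rate in a fixed dimension $d\ge2$ is not determined here. Our bounds count samples, and we make no claim of optimality for communication.

\appendix
\subsection{Proof of Theorem~\ref{th:spectral}}\label{app:spectral}
We condition on $H$ throughout. Assumption~\ref{as:1}a) gives $\nabla^2F(x^\star)\succeq\mu I$, so $(\mu/\gamma)I\preceq H\preceq MI$. Hence all eigenvalues of $H$ lie in $[\alpha_1,\alpha_{K+1})$.

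We use the variable $w=H^{1/2}x$, in which every loss has Hessian between $\gamma^{-1}I$ and $\gamma I$. Let $g(w)$ be the gradient of $F$ in this variable, so that $\nabla F(x)=H^{1/2}g(w)$. The \emph{noise} $\varepsilon(w)$ of a loss $l_{i,j}$ is the gradient of $l_{i,j}-f_i$ with respect to $w$. It is $\gamma$-Lipschitz, and for fixed $w$ it has mean zero over $j$.

Define $W_k=\min\{H,\alpha_{k+1}\}^{1/2}P_k$. Then $\|W_k\|\le\sqrt{\alpha_{k+1}}$, and for every vector $v$,
\begin{equation}\label{eq:W}
\sqrt{\alpha_k}\|P_kv\|\le\|W_kv\|,\quad\sqrt{\alpha_{k+1}}\|P_{k+1}v\|\le\|W_kv\|.
\end{equation}
Since $R\ge4$, summing a geometric series on each eigenvector gives $H\preceq\sum_{k=1}^KW_k^2\preceq3H$.

Let $\nu_k(w)^2$ be the mean of $\|W_k\varepsilon(w)\|^2$ over a uniform agent and a uniform loss of that agent. The function $\nu_k$ is $\gamma\sqrt{\alpha_{k+1}}$-Lipschitz, and Assumption~\ref{as:2} gives
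\begin{equation}\label{eq:budget}
\sum_{k=1}^K\nu_k(w)^2\le3\sigma^2\qquad\text{for every }w.
\end{equation}
Let $\bar w^k$ minimize $F$ over $w^{k-1}+\operatorname{range}(P_k)$, and put $s_k=\|\nu_k(\bar w^k)\|_{L_2}$. The following lemma controls one stage. Its treatment of cross terms is a standard stability argument; see \cite{fv}.

\begin{lemma}\label{lem:stage}
For each $k\in[K]$,
\[
\|w^k-\bar w^k\|_{L_2}\le\frac{\gamma s_k}{\sqrt{\alpha_kB}},\qquad\|W_kg(w^k)\|_{L_2}\le\frac{2s_k}{\sqrt B}.
\]
\end{lemma}
\begin{proof}
It suffices to argue conditionally on the earlier stages, with $s=\nu_k(\bar w^k)$ in place of $s_k$. Let $\varepsilon_1,\ldots,\varepsilon_B$ be the noises of the draws in stage $k$. By independence,
\begin{equation}\label{eq:var}
\Big\|\frac1B\sum_tW_k\varepsilon_t(\bar w^k)\Big\|_{L_2}=\frac s{\sqrt B}.
\end{equation}
Since $P_kg(\bar w^k)=0$, strong convexity of $\hat F^k$ gives $\|w^k-\bar w^k\|\le\gamma\|\frac1B\sum_tP_k\varepsilon_t(\bar w^k)\|$. By \eqref{eq:W} and \eqref{eq:var}, its $L_2$ norm is at most $\rho:=\gamma s/\sqrt{\alpha_kB}$. This is the first claim.

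Let $w^{(t)}$ be the stage solution when draw $t$ is replaced by an independent copy, with noise $\varepsilon'_t$. Define $w^{(tt')}$ by replacing both $t$ and $t'$. Strong convexity gives
\begin{align*}
&\|w^k-w^{(t)}\|\le\tfrac\gamma B\|P_k(\varepsilon'_t-\varepsilon_t)(w^k)\|\\
&\ \le\tfrac\gamma B\big(\|P_k\varepsilon'_t(\bar w^k)\|+\|P_k\varepsilon_t(\bar w^k)\|+2\gamma\|w^k-\bar w^k\|\big).
\end{align*}
Let $\delta_t=\|w^k-w^{(t)}\|_{L_2}$ and $\delta=\frac1B\sum_t\delta_t$. Because $\gamma^2/\sqrt B\le1/18$,
\[
\delta\le\frac\gamma B\Big(\frac{2s}{\sqrt{\alpha_k}}+2\gamma\rho\Big)\le\frac{3\gamma s}{B\sqrt{\alpha_k}}.
\]

Put $r_t(w)=\varepsilon_t(w)-\varepsilon_t(\bar w^k)$. Then $\|r_t(w^{(t)})\|_{L_2}\le\gamma\rho$. For $t\ne t'$,
\begin{align*}
&\E\langle r_t(w^{(t)}),r_{t'}(w^{(t')})\rangle\\
&=\E\langle r_t(w^{(t)})-r_t(w^{(tt')}),\,r_{t'}(w^{(t')})-r_{t'}(w^{(tt')})\rangle,
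\end{align*}
because each of the three added terms vanishes on integrating over draw $t$ or draw $t'$. The right-hand side is at most $\gamma^2\delta_t\delta_{t'}$. Replacing $w^k$ by $w^{(t)}$ in the $t$th summand, we obtain
\begin{equation}\label{eq:rem}
\Big\|\frac1B\sum_tr_t(w^k)\Big\|_{L_2}\le2\gamma\delta+\frac{\gamma\rho}{\sqrt B}\le\frac{7\gamma^2s}{B\sqrt{\alpha_k}}.
\end{equation}
Optimality of $w^k$ gives $W_kg(w^k)=-\frac1B\sum_tW_k\varepsilon_t(w^k)$. By \eqref{eq:var} and \eqref{eq:rem}, its $L_2$ norm is at most $s/\sqrt B+7\gamma^2\sqrt R\,s/B\le2s/\sqrt B$.
\end{proof}

We next bound the movement after stage $k$. By strong convexity and \eqref{eq:W},
\[
\sqrt{\alpha_{k+1}}\|\bar w^{k+1}-w^k\|\le\gamma\|W_kg(w^k)\|.
\]
Lemma~\ref{lem:stage} therefore gives
\[
\sqrt{\alpha_{k+1}}\|w^{k+1}-w^k\|_{L_2}\le\gamma(2s_k+s_{k+1})/\sqrt B.
\]
Let $t_k=\sqrt{\alpha_{k+1}}\|w^K-w^k\|_{L_2}$. Since $\sqrt R\ge2$, we have $t_k\le\frac\gamma{\sqrt B}\sum_{j=k}^{K-1}2^{k-j}(2s_j+s_{j+1})$. For the vectors $\mathbf{s}=(s_k)$ and $\mathbf{t}=(t_k)$, Young's convolution inequality yields
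\begin{equation}\label{eq:tail}
\|\mathbf{t}\|\le6\gamma\|\mathbf{s}\|/\sqrt B.
\end{equation}

The Lipschitz bound on $\nu_k$ and Lemma~\ref{lem:stage} give
\[
s_k\le\|\nu_k(w^K)\|_{L_2}+\gamma t_k+\gamma^2\sqrt{R/B}\,s_k.
\]
With \eqref{eq:budget} and \eqref{eq:tail}, this implies $\|\mathbf{s}\|\le\sqrt3\sigma+(\frac13+\frac19)\|\mathbf{s}\|$. Hence $\|\mathbf{s}\|\le\frac95\sqrt3\,\sigma$.

Finally, $\|W_kg(w^K)\|_{L_2}\le2s_k/\sqrt B+\gamma t_k$. Since $H\preceq\sum_kW_k^2$,
\[
\|\nabla F(x^K)\|_{L_2}\le\frac{(2+6\gamma^2)\|\mathbf{s}\|}{\sqrt B}\le\frac{25\gamma^2\sigma}{\sqrt B}.
\]

\subsection{Proof of Theorem~\ref{th:iso}}\label{app:iso}
Let $\bar x^k$ solve \eqref{eq:iso} with $F$ in place of $\hat F^k$, and let $v^k=\nabla F(\bar x^k)=\alpha_k(x^{k-1}-\bar x^k)$. The objective in \eqref{eq:iso} is $\alpha_k$-strongly convex, and its gradient at $\bar x^k$ is $\nabla\hat F^k(\bar x^k)-\nabla F(\bar x^k)$. As $\bar x^k$ is independent of the $k$th batch,
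\begin{equation}\label{eq:dist}
\alpha_k^2\,\E\|x^k-\bar x^k\|^2\le\sigma^2/B.
\end{equation}
Monotonicity of $\nabla F$ gives $\langle v^{k+1}-v^k,\bar x^{k+1}-\bar x^k\rangle\ge0$. Substituting $\bar x^{k+1}=x^k-v^{k+1}/\alpha_{k+1}$, we get
\begin{align*}
&\|v^{k+1}\|^2-\|v^k\|^2+\|v^{k+1}-v^k\|^2\\
&\qquad\le2\alpha_{k+1}\langle v^{k+1}-v^k,x^k-\bar x^k\rangle\\
&\qquad\le\|v^{k+1}-v^k\|^2+\alpha_{k+1}^2\|x^k-\bar x^k\|^2.
\end{align*}
Thus $\E\|v^{k+1}\|^2\le\E\|v^k\|^2+4\sigma^2/B$. Also $\|v^1\|\le\alpha_1\|x^0-x^\star\|$, since $\langle v^1,\bar x^1-x^\star\rangle\ge0$. The theorem follows from \eqref{eq:dist} and
\[
\|\nabla F(x^K)\|^2\le2\|v^K\|^2+2\alpha_K^2\|x^K-\bar x^K\|^2.
\]

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Fix an integer $K\in[n]$, to be chosen at the end. We first turn a table of vectors indexed by a tree into a convex loss. We then bound the gradient from below by the estimation errors along a random path, and finally choose tables for which these errors are large.

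\subsubsection{The tree}
Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Its radial profile is the same in every dimension. For $\|Y\|\le\sqrt2$ and $a>0$, put
\[
G_Y(a,w)=a\langle Y,w\rangle\chi(w/a).
\]
This function is homogeneous of degree two in $(a,w)$ and vanishes for $\|w\|\ge2a$. Hence there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:G}
|G_Y|\le\tfrac12C_0a^2,\quad\|\nabla_wG_Y\|\le C_0a,\quad\|\nabla^2G_Y\|\le C_0,
\end{equation}
where the Hessian is taken jointly in $(a,w)$. Set
\[
\eta=\frac1{4C_0n},\quad r=\frac2\eta,\quad m=\lceil(1000n^3r)^2\rceil,\quad q=2m.
\]

Fix a smooth function $\omega\ge0$, supported in $(-1,1)$, with $\sum_{i\in\mathbb{Z}}\omega(t-i)^2=1$ for all $t$. For $p\in q^{-1}\mathbb{Z}^q$ and $y\in\R^q$, let $\psi_p(y)=\prod_{i=1}^q\omega(q(y_i-p_i))$. Then
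\begin{equation}\label{eq:psi}
\sum_p\psi_p(y)^2=1,\qquad\psi_p(y)\ne0\ \Rightarrow\ \|y-p\|\le q^{-1/2}.
\end{equation}
Let $\mathcal{J}$ be the finite set of pairs $(p,j)$ with $\|p\|\le3/\eta$ and $j\in[m]$. For $a>0$ and $w\in\R^q$, define $A(a,w)\in\R^{\mathcal{J}}$ by
\[
A_{p,j}(a,w)=m^{-1/2}\,a\,\chi(w/a)\,\psi_p\big(w/(\eta a)\big).
\]
By the product form, the first and second partial derivatives of the vector $(\psi_p)_p$ have norms $O(q)$ and $O(q^2)$. Its first and second derivatives therefore have operator norms $O(q^{3/2})$ and $O(q^3)$. Since $A$ is homogeneous of degree one and vanishes for $\|w\|\ge2a$, its derivatives $A'$ and $A''$ satisfy
\begin{equation}\label{eq:A}
\|A\|\le a,\qquad\|A'\|\le L,\qquad\|A''\|\le L^2/a,
\end{equation}
where $L=C_1q^{3/2}/\eta\ge1$. Put $\theta=\eta/(L\sqrt q)$. Since $n\ge2$, we have $\theta^{-2}\le n^{C_2}$.

The \emph{nodes} $u$ are the sequences of elements of $\mathcal{J}$ of length $|u|\le K-1$. The children of $u$ are written $u(p,j)$. Each node has a variable $w_u\in\R^q$, and from now on $w=(w_u)_u$. Define \emph{amplitudes} by $a_\emptyset=1$ and
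\[
a_{u(p,j)}=\theta A_{p,j}(a_u,w_u),
\]
with $a_{u(p,j)}=0$ if $a_u=0$. The amplitude $a_u$ depends only on the variables of the strict ancestors of $u$. By \eqref{eq:A},
\begin{equation}\label{eq:mass}
\sum_{|u|=k}\theta^{-2k}a_u^2\le1\qquad\text{for each }k.
\end{equation}
For a table $(Y_u)_u$ of vectors in $\R^q$ with $\|Y_u\|\le\sqrt2$, let
\begin{equation}\label{eq:Phi}
\Phi(w)=\eta\sum_{u:\,a_u>0}G_{Y_u}(a_u,w_u).
\end{equation}

\begin{lemma}\label{lem:embed}
The function $\Phi$ has a $\frac12$-Lipschitz gradient. If $a_u=0$, then $\nabla_{w_u}\Phi=0$. If $a_u>0$, then
\begin{equation}\label{eq:block}
\|\nabla_{w_u}\Phi-\eta\nabla_wG_{Y_u}(a_u,w_u)\|\le\eta a_uq^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_u(a,\cdot)$ be the part of \eqref{eq:Phi} that belongs to the subtree at $u$, computed with $a_u=a$. Let it be zero for $a\le0$. For $a>0$,
\[
\Phi_u=\eta G_{Y_u}(a,w_u)+\sum_{p,j}\Phi_{u(p,j)}\big(\theta A_{p,j}(a,w_u),\cdot\big),
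\]
with an empty sum at the leaves. We show by induction from the leaves that $\Phi_u$ has a $\frac12$-Lipschitz gradient jointly in all its arguments.

Assume this for the children $u'$ of $u$. Since $\Phi_{u'}(a',\cdot)$ vanishes for $a'\le0$, we have $|\Phi_{u'}|\le(a'_+)^2/4$ and $|\partial_{a'}\Phi_{u'}|\le a'_+/2$. By \eqref{eq:A}, the vector of the children's derivatives $\partial_{a'}\Phi_{u'}$ has norm at most $\theta a/2$. Moreover,
\begin{equation}\label{eq:size}
|\Phi_u|\le\big(\tfrac12\eta C_0+\tfrac14\theta^2\big)a_+^2\le\tfrac14a_+^2,
\end{equation}
so $\Phi_u$ is continuous.

Consider a point $\xi$ and a direction $h=(h_0,h_1)$, where $h_0$ is the component in $(a,w_u)$. If $a>0$ at $\xi$, then $G_{Y_u}$ and $A$ are smooth there. Expanding them to second order and using the induction hypothesis gives
\begin{align*}
&\limsup_{t\to0}\frac{|\Phi_u(\xi+th)+\Phi_u(\xi-th)-2\Phi_u(\xi)|}{t^2}\\
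&\quad\le\eta C_0\|h_0\|^2+\tfrac12\big(\theta^2L^2\|h_0\|^2+\|h_1\|^2\big)\\
&\qquad+\frac{\theta a}2\cdot\frac{\theta L^2}a\|h_0\|^2\ \le\ \tfrac12\|h\|^2,
\end{align*}
because $\eta C_0\le1/4$ and $\theta L\le1/2$. If $a\le0$ at $\xi$, the same bound follows from \eqref{eq:size}.

By Schwarz's criterion, a continuous function on $\R$ whose upper symmetric second derivative is everywhere nonnegative is convex \cite[Ch.~I, \S10]{zygmund}. Applied on lines, it shows that both $\frac14\|\cdot\|^2+\Phi_u$ and $\frac14\|\cdot\|^2-\Phi_u$ are convex. This is equivalent to $\Phi_u$ having a $\frac12$-Lipschitz gradient, which completes the induction.

Finally, $\Phi$ depends on $w_u$ only through $\Phi_u(a_u,\cdot)$. The children contribute at most $(\theta a_u/2)\theta L\le\eta a_uq^{-1/2}$ to the norm of its gradient in $w_u$, which proves \eqref{eq:block}.
\end{proof}

\subsubsection{The losses}
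For each $z\in[m]$, take a table $(Y_{u,z})_u$ and its function $\Phi_z$. Put $s=\sigma/(2C_0\eta\sqrt K)$. For $x=(x_u)_u$, define
\[
l_z(x)=\frac{s^2}{2\mu}\Big(\frac12\|w\|^2-\Phi_z(w)\Big),\qquad w_u=\frac{2\mu}s\theta^{-|u|}x_u.
\]
Every agent holds $l_1,\ldots,l_m$. The gradient blocks are
\begin{equation}\label{eq:grad}
\nabla_{x_u}l_z=s\theta^{-|u|}(w_u-\nabla_{w_u}\Phi_z).
\end{equation}

Let $H_0$ be the diagonal matrix equal to $2\mu\theta^{-2|u|}I$ on block $u$. By Lemma~\ref{lem:embed}, $\nabla l_z$ is Lipschitz and $\frac12H_0\preceq\nabla^2l_z\preceq\frac32H_0$ almost everywhere. Thus each $l_z$ is $\mu$-strongly convex, and it is $M$-smooth provided that
\begin{equation}\label{eq:K}
3n^{C_2(K-1)}\le\kappa.
\end{equation}
By \eqref{eq:G} and \eqref{eq:block}, $\|\nabla_{w_u}\Phi_z\|\le2C_0\eta a_u$. With \eqref{eq:mass}, this gives
\begin{equation}\label{eq:noise}
\|\nabla l_z(x)-H_0x\|^2\le4C_0^2s^2\eta^2K=\sigma^2
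\end{equation}
for all $x$ and $z$. Consequently Assumption~\ref{as:2} holds, and $2\mu\|x^\star\|\le\|H_0x^\star\|\le\sigma$. Twice differentiability will be arranged at the end.

\subsubsection{A random path}
Fix $x$, and let $\bar Y_u=\frac1m\sum_zY_{u,z}$. For a node with $a_u>0$, put $y_u=w_u/(\eta a_u)$ and
\[
\Delta_u=\begin{cases}\big(\|y_u-\bar Y_u\|-q^{-1/2}\big)_+,&\|y_u\|\le1/\eta,\\ n,&\|y_u\|>1/\eta.\end{cases}
\]
We claim that $\|w_u-\frac1m\sum_z\nabla_{w_u}\Phi_z\|\ge\eta a_u\Delta_u$. In the first case, $\nabla_wG_Y(a_u,w_u)=a_uY$, and the claim follows from \eqref{eq:block}. In the second case, it follows from $1/\eta-2C_0\ge n$.

Now define a random path starting at the root. At a node $u$ with $\|y_u\|>1/\eta$, the path \emph{aborts}. Otherwise it draws $p$ with probability $\psi_p(y_u)^2$, draws $j$ uniformly from $[m]$, and moves to $u(p,j)$. At a leaf, it makes this draw and ends. Every drawn point satisfies $\|p\|\le r$, and the law of the path depends on $x$ only.

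The path visits $u$ with probability at most $\theta^{-2|u|}a_u^2$. Hence \eqref{eq:grad} and the claim give
\begin{equation}\label{eq:path}
\|\nabla F(x)\|^2\ge\frac{\sigma^2}{4C_0^2K}\,\E_{\rm path}\sum_{u\text{ visited}}\Delta_u^2.
\end{equation}

\subsubsection{Random tables}
For every node $u$ and every \emph{label} $\tau\in\mathbb{Z}^{|u|}$, draw an independent, uniformly random orthonormal system $(v_0^{u,\tau},v_1^{u,\tau},\ldots,v_m^{u,\tau})$ in $\R^q$. We call it a \emph{frame}.

For each $z\in\{0\}\cup[m]$, we define labels $\tau(u,z)$ and vectors $Y_{u,z}$ recursively, starting from the empty label at the root. Writing $\tau=\tau(u,z)$, let
\[
Y_{u,z}=\begin{cases}v_0^{u,\tau}+v_z^{u,\tau},&z\in[m],\\ v_0^{u,\tau},&z=0,\end{cases}
\]
and let
\begin{equation}\label{eq:label}
\tau(u(p,j),z)=\Big(\tau,\ \Big\lfloor4n\langle Y_{u,z},p\rangle+\frac jm\Big\rfloor\Big).
\end{equation}
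The index $z=0$ is a reference used only in the analysis. Rounding with a random offset is a familiar device; see, e.g., \cite{ilps}. The essential feature of \eqref{eq:label} is that the labels of a sample are determined by that sample's own table.

\begin{lemma}\label{lem:trace}
Run any $n$-sample method on these losses, and draw the path of its output. With probability at least $3/4$ over the tables, the draws, the method and the path,
\begin{equation}\label{eq:sum}
\sum_{u\text{ visited}}\Delta_u^2\ge\frac{K^2}{32n}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on the drawn indices. They form a set $S\subseteq[m]$ with $|S|\le n$. We may give the method all vectors $Y_{u,z}$ with $z\in S$, since these determine the drawn losses. We call them the \emph{observations}.

Let $u_0,u_1,\ldots$ be the visited nodes, and let $(p_k,j_k)$ be the pair drawn at $u_k$. Statements below refer to the depths $k$ at which such a draw is made. At depth $k$, write $(v_0,\ldots,v_m)$ for the frame indexed by $(u_k,\tau(u_k,0))$, and define
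\begin{align*}
Z_k&=\{z\in[m]:\tau(u_k,z)=\tau(u_k,0)\},\qquad S_k=S\cap Z_k,\\
E_k&=\{z\in S_k:|\langle v_z,p_k\rangle|\ge1/(4n)\}.
\end{align*}
The sets $Z_k$ decrease with $k$, and $Z_0=[m]$. For $z\in Z_k$, the numbers rounded in \eqref{eq:label} for $z$ and for $0$ differ by $4n\langle v_z,p_k\rangle$. Hence no element of $E_k$ belongs to $Z_{k+1}$. The sets $E_k$ are therefore disjoint, and
\begin{equation}\label{eq:disjoint}
\sum_k|E_k|\le n.
\end{equation}

\emph{Step 1: most of the population keeps the reference label.} The offset $j_k$ is uniform and independent of the tables, $u_k$ and $p_k$. An index $z\in Z_k$ thus fails to lie in $Z_{k+1}$ with conditional probability at most $4n|\langle v_z,p_k\rangle|+1/m$. Since $\sum_z\langle v_z,p_k\rangle^2\le r^2$, the expected fraction of $[m]$ lost in one step is at most
\[
\frac{4nr}{\sqrt m}+\frac1m\le\frac1{200n^2}.
\]
There are at most $n$ steps. By Markov's inequality, with probability at least $7/8$, the total fraction lost is at most $1/(25n)$. On this event,
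\[
\|\bar Y_{u_k}-v_0\|\le\frac1{\sqrt m}+\frac{2\sqrt2}{25n}
\]
at every depth. Together with \eqref{eq:psi}, this gives
\begin{equation}\label{eq:Delta}
\Delta_{u_k}\ge\|p_k-v_0\|-\frac1{8n}.
\end{equation}

\emph{Step 2: one direction stays hidden.} Reveal the observations in order of depth. From the frame $(u,\tau)$, the method observes the vectors $v_0^{u,\tau}+v_z^{u,\tau}$ for those $z\in S$ with $\tau(u,z)=\tau$. By \eqref{eq:label}, this set of indices is determined by the observations of smaller depth. In the same way, the observations of depth greater than $k$ depend only on the observations of depth at most $k$ and on the deeper frames, which are independent of the rest.

It follows that, given all observations and all frames of depth less than $k$, each frame of depth $k$ is uniform subject to its own observed vectors. Conditioning also on the output and its path changes nothing, because they are generated from the observations and independent randomness.

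Under this conditioning, $u_k$, $p_k$, $\tau(u_k,0)$ and $S_k$ are fixed. The vector
\[
e_k=v_0-\sum_{z\in S_k}v_z
\]
has norm $\sqrt{|S_k|+1}$ and is orthogonal to every observed vector $v_0+v_z$, $z\in S_k$. Its conditional law is invariant under all orthogonal maps that fix these vectors. It is therefore uniform on a sphere in a subspace of dimension $q-|S_k|$, and the conditional mean of $\langle e_k,p_k\rangle^2$ is at most $r^2(n+1)/(q-n)$.

We have $16r^2n(n+1)/(q-n)\le1/8$. By Markov's inequality and a union bound, with probability at least $7/8$,
\begin{equation}\label{eq:hidden}
|\langle e_k,p_k\rangle|\le\tfrac14\qquad\text{at every depth}.
\end{equation}

\emph{Step 3: accuracy consumes samples.} Suppose the events of Steps 1 and 2 both occur. If the path aborts, one term in \eqref{eq:sum} equals $n^2$, and \eqref{eq:sum} holds. Otherwise the path makes a draw at all $K$ depths. By \eqref{eq:hidden} and the definition of $E_k$,
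\[
\langle v_0,p_k\rangle\le\frac14+\sum_{z\in S_k}\langle v_z,p_k\rangle\le\frac12+\sum_{z\in E_k}\langle v_z,p_k\rangle.
\]
Orthonormality turns this into
\[
\frac12\le\Big\langle v_0-\sum_{z\in E_k}v_z,\ v_0-p_k\Big\rangle\le\sqrt{|E_k|+1}\,\|v_0-p_k\|.
\]
Since $|E_k|\le n$, \eqref{eq:Delta} gives $\Delta_{u_k}\ge1/(4\sqrt{|E_k|+1})$. By the Cauchy--Schwarz inequality and \eqref{eq:disjoint},
\[
\sum_{k=0}^{K-1}\Delta_{u_k}^2\ge\frac{K^2}{16(n+K)}\ge\frac{K^2}{32n}.\qedhere
\]
\end{proof}

\subsubsection{Completion of the proof}
Let $\pi$ be the conditional probability of \eqref{eq:sum} given the tables and the output $\hat x$. Lemma~\ref{lem:trace} gives $\E\pi\ge3/4$, so $\pi\ge1/2$ with probability at least $1/2$. In that case \eqref{eq:path} yields
\begin{equation}\label{eq:final}
\|\nabla F(\hat x)\|^2\ge\frac{\sigma^2K}{256\,C_0^2\,n}.
\end{equation}
Choose
\[
K=\min\Big\{n,\ 1+\Big\lfloor\frac{\ln(\kappa/3)}{C_2\ln n}\Big\rfloor\Big\}.
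\]
Then \eqref{eq:K} holds, and $K\ge c\min\{n,1+\ln\kappa/\ln n\}$.

To obtain smooth losses, convolve every $l_z$ with one fixed smooth, symmetric probability density supported in a ball of radius $\varrho$. The Hessian bounds and \eqref{eq:noise} are preserved, so Assumptions~\ref{as:1}--\ref{as:3} hold with $\gamma=3$, and $\|x^\star\|\le\sigma/(2\mu)$. Each smoothed loss is determined by the original one, so \eqref{eq:final} also applies to the output of a method run on the smoothed losses. Smoothing changes $\nabla F$ by at most $M\varrho$ at every point. For small $\varrho$, it thus costs at most a factor of two in \eqref{eq:final}.

The resulting bound holds with probability at least $1/2$ on average over the tables. Hence it holds with probability at least $1/2$ for some fixed choice of tables.

\end{document}
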